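# The Advantage of Conditioning for Long-Term Memory in Online Linear Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Online learning with long-term memory asks for small regret against a sequence of predictors that switches many times among $m$ recurring modes. For linear and kernel predictors, exponential-time methods pay $\log m$ per switch, while the best polynomial-time method pays $m$. Herbster, Pasteris and Tse left this gap open. We address it by conditioning: instead of estimating the modes, we learn a function that maps recent gradients to a predictor. With $N$ rounds, $S$ segments and modes with bounded predictions and norm at most $B\ge1$, one deterministic polynomial-time algorithm has regret $\tilde O\big(\sqrt{N(m^{1/r}S+mB^{2r})}\big)$ on adversarial data, for every fixed integer $r\ge1$. With enough segments, the same algorithm reaches the optimal order $\sqrt{NS\log m}$. We then show that this trade-off is exact under a standard conjecture on noisy planted constraint satisfaction problems. A cost $m^a$ per switch and a cost $B^{2b}$ per mode are jointly attainable in polynomial time if and only if $a\lfloor b\rfloor\ge1$.

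## 1 Introduction

A learner has long-term memory when it does not pay again for a predictor that has been useful before. For finitely many experts, Bousquet and Warmuth [3] gave an efficient algorithm with this property, answering a question of Freund. The extension to linear regression was posed in [16]. Building on [11], Herbster, Pasteris and Tse [12] studied predictors in a Hilbert space and several interleaved tasks. Suppose that the $N$ rounds form $S$ unknown segments, each served by one of $m$ unknown modes of norm at most $B$. Methods without memory [13] have regret $O(\sqrt{NSB^2})$. For classification, [12] gives an exponential-time algorithm with regret

$$O\Big(\sqrt{N\big(S\log m+S\log(2N/S)+mB^2\big)}\Big)\tag{1}$$

and a polynomial-time algorithm with regret

$$\tilde O\Big(\sqrt{N\big(mS+mB^2\big)}\Big).\tag{2}$$

The lower bound of [12] also charges $\log m$ per segment, and closing the gap is left there as an open problem. To our knowledge, (2) is still the best efficient guarantee. It is vacuous whenever the average segment has at most $m$ rounds, however often the modes recur.

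The obstacle is that assigning segments to modes is a clustering problem. Denevi, Pontil and Ciliberto [7] avoid clustering in statistical meta-learning by learning a *conditioning function*, which sends side information about a task to a vector suited to that task. The function is linear in a fixed feature map, so learning it is a convex problem that can be solved with kernels. We carry this idea to adversarial sequences. The side information is the learner's own sum of recent gradients, and the features are its tensor powers.

Higher moments are known to reduce the dependence on the number of components in mixture models [14, 18] and in regression from small batches [8, 15]. The regression results assume independent samples, a linear model for the labels and a well-behaved input distribution, and their running time is exponential in the degree. We make no statistical assumption, and our running time does not depend on the degree at which the bound is evaluated.

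**Contributions and organization.** We make four contributions. First, in Sec. 2, we construct side information that needs no knowledge of the segments. Second, in Sec. 3, we show that a forecaster that competes with conditioning functions of degree $2r-1$ pays only $rm^{1/r}$ per segment. Third, in Sec. 4, we give a polynomial-time forecaster that does so for all relevant $r$ at once, with no parameter other than $N$. Fourth, in Sec. 5, we prove that the resulting exponents are optimal, conditionally on the hardness of planted constraint satisfaction. Sec. 6 concludes, and the technical proofs are in the appendix.

## 2 Online learning with long-term memory

We first recall the model of [12], extended to convex losses. Throughout, $N\ge2$, $L=\lceil\log_2N\rceil$ and $\Lambda=5L$. The letter $C$ denotes an absolute constant that may change between lines.

**Protocol.** Let $\mathcal H$ be a real Hilbert space. In round $t=1,\dots,N$, the learner receives the name of a task and an input $x_t\in\mathcal H$. It predicts $p_t\in[-1,1]$ and then observes a loss function $\ell_t:\mathbb R\to\mathbb R$. Tasks may be interleaved arbitrarily, and there may be only one.

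**Assumption 1.** For every $t$, $\|x_t\|\le1$. The loss $\ell_t$ is convex, is $1$-Lipschitz on $[-1,1]$, and has a minimizer in $[-1,1]$.

Examples are $(p-y_t)^2/4$ and $|p-y_t|/2$ with $y_t\in[-1,1]$. For $y_t=\pm1$, the latter is the expected zero-one loss of a random label with mean $p$, which is the loss used in [12].

**Comparators with recurring modes.** A *segment* is a nonempty set of rounds of one task that are consecutive within that task. A comparator consists of a partition of the rounds into $S$ segments, modes $c_1,\dots,c_m\in\mathcal H$, and an index $j(I)$ for each segment $I$. Thus $S$ is the number of tasks plus the number of switches. Discarding unused modes, we may take $m\le S$. The regret is

$$\mathrm{Reg}=\sum_I\sum_{t\in I}\Big[\ell_t(p_t)-\ell_t\big(\langle c_{j(I)},x_t\rangle\big)\Big].$$

**Assumption 2.** For every $j$ and $t$, $|\langle c_j,x_t\rangle|\le1$.

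This is weaker than the condition $\langle c_j,x_t\rangle\in\{-1,1\}$ of [12]. We measure the size of the modes by

$$\beta_r=\sum_{j=1}^m\big(1+\|c_j\|^2\big)^r.$$

**Linearized regret.** Let $-g_t$ be the subgradient of $\ell_t$ at $p_t$ of least absolute value, and let $V=\sum_tg_t^2$. Asm. 1 gives

$$|g_t|\le1,\qquad g_t\le0\ \text{ if }p_t=1,\qquad g_t\ge0\ \text{ if }p_t=-1.\tag{3}$$

In the space $\mathcal K=\mathcal H\oplus\mathbb R$, define

$$\xi_t(p)=\tfrac1{\sqrt2}(x_t,p),\qquad z_t=g_t\,\xi_t(p_t),\qquad u_j=\sqrt2\,(c_j,-1).$$

Then $\|z_t\|\le|g_t|$ and $\langle u_j,z_t\rangle=g_t(\langle c_j,x_t\rangle-p_t)$. For a set $E$ of rounds, write $G_E=\sum_{t\in E}z_t$. Convexity and Asm. 2 yield

$$\mathrm{Reg}\le\sum_I\langle u_{j(I)},G_I\rangle,\qquad|\langle u_j,z_t\rangle|\le2|g_t|.\tag{4}$$

**Recent gradients as side information.** Since the segments are unknown, we use windows of all dyadic sizes, as is common for adaptive regret [5]. Let $i_t$ be the number of earlier rounds of the task of round $t$, and let $v_t$ be the sum of $g^2$ over those rounds.

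A *scale* is a pair $\pi=(\nu,h)\in\{1,2,4,\dots,2^L\}^2$, and its *width* is $w=\min(\nu,h)$. Two rounds of one task lie in the same *$\pi$-block* if they agree on both $\lfloor v_t/\nu\rfloor$ and $\lfloor i_t/h\rfloor$. Each $\pi$-block $E$ consists of consecutive rounds of its task, and

$$\sum_{t\in E}g_t^2\le\min(\nu+1,h)\le2w.\tag{5}$$

Since $v_t\le i_t<2^L$, a coordinate of $\pi$ equal to $2^L$ imposes no condition.

The *side information* $s_t\in\mathcal K$ at scale $\pi$ is the sum of $z$ over the earlier rounds of the $\pi$-block of $t$. We write $\kappa_t$ for the sum of $g^2$ over the same rounds. Both are known before $p_t$ is chosen. We omit their dependence on $\pi$ from the notation.

**Remark 1 (Data as side information).** Conditioning on a task's data was proposed in [23] and analyzed in [7] under an independence requirement. Here $s_t$ also depends on the learner's predictions. As a result, $\langle u_j,s_t\rangle$ is the recent linearized regret against mode $j$, although the learner does not know that mode.

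## 3 The advantage of conditioning

In this section we isolate a property of a forecaster that implies long-term memory. The property refers neither to the modes nor to the segments.

**Conditioning functions.** Fix an integer $r\ge1$. For $a,b$ in the Hilbert tensor power $\mathcal K^{\otimes r}$, let $ab^\top$ be the operator $y\mapsto\langle b,y\rangle a$. Each bounded self-adjoint operator $M$ on $\mathcal K^{\otimes r}$ defines a function $\tau_M:\mathcal K\to\mathcal K$ by

$$\langle\tau_M(s),\xi\rangle=\big\langle Ms^{\otimes r},\ s^{\otimes(r-1)}\otimes\xi\big\rangle\qquad\text{for all }\xi\in\mathcal K.$$

The choice $M=\sum_ju_j^{\otimes r}(u_j^{\otimes r})^\top$ gives

$$\tau_M(s)=\sum_j\langle u_j,s\rangle^{2r-1}u_j.$$

This is the gradient of a polynomial potential [4] that a learner could use to aggregate the modes if it knew them. It depends nonlinearly on the modes, but linearly on $M$.

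**Competing with all conditioning functions.** For a scale of width $w$ and an integer $r$, set

$$D=4\Lambda\sqrt w,\qquad\gamma=\frac r{w+r},\qquad\omega_t=e^{-\gamma\kappa_t}.$$

With $a_t=s_t^{\otimes r}$ and $b_t=s_t^{\otimes(r-1)}\otimes z_t$, define

$$Y_t=\frac{\omega_t}{2D^{2r}}\big(a_tb_t^\top+b_ta_t^\top\big),\qquad A_t=\sum_{t'\le t}\big(Y_{t'}-Y_{t'}^2\big).\tag{6}$$

The number $\operatorname{Tr}(MY_t)=\omega_tD^{-2r}\langle\tau_M(s_t),z_t\rangle$ measures the gain of $\tau_M$ against the learner in round $t$. An upper bound on the spectrum of $A_N$ therefore controls the total gain of every $M\succeq0$, up to a second-order term.

We call a run *balanced* if, for every scale and every integer $1\le r\le\Lambda$,

$$\|s_t\|\le D\ \text{ and }\ \|s_t+z_t\|\le D\ \text{ for all }t,\qquad A_N\preceq\Lambda\,\mathrm{Id}.\tag{7}$$

In a balanced run, the regrets on the blocks have small high moments. The proof of the next lemma is in App. A.

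**Lemma 1 (Moments of the block regrets).** *Let Asm. 1 and 2 hold and let the run be balanced. For every scale $\pi$ of width $w$ and every integer $1\le r\le\Lambda$,*

$$Q_\pi:=\Big(\sum_{j=1}^m\sum_{\pi\text{-blocks }E}\langle u_j,G_E\rangle^{2r}\Big)^{\frac1{2r}}\le40\sqrt{r(w+r)}\Big(\frac{mV}{w+r}\Big)^{\frac1{2r}}+40\Lambda\sqrt w\,(\Lambda\beta_r)^{\frac1{2r}}.$$

By Hölder's inequality, any $K$ distinct $\pi$-blocks $E$, with arbitrary modes $j(E)$, satisfy

$$\sum_E\langle u_{j(E)},G_E\rangle\le K^{1-\frac1{2r}}Q_\pi.\tag{8}$$

This inequality takes the place of clustering.

**Theorem 2 (Regret of a balanced run).** *Let Asm. 1 and 2 hold and let the run be balanced. Put $\rho_1=\log_2^2(2N/S)$ and $\rho_r=1$ for $r\ge2$. Then, for every integer $1\le r\le\Lambda$,*

$$\mathrm{Reg}\le C\sqrt{N\big(\rho_r\,r\,m^{1/r}S+\Lambda^{2r+3}\beta_r\big)}\tag{9}$$

*and*

$$\mathrm{Reg}\le C\Lambda^{5/2}\sqrt{(V+S)\big(m^{1/r}S+\beta_r\big)}.\tag{10}$$

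**Proof.** We prove (9) here and (10) in App. B. In both cases we bound the sum in (4).

An interval of nonnegative integers is the disjoint union of its maximal aligned dyadic subintervals, and at most two of these have any given length. Apply this to the values of $i_t$ on each segment. The segments split into $(2^L,h)$-blocks of exactly $h$ rounds. The total number $K_h$ of blocks of length $h$ is at most $\min(2S,N/h)$.

The blocks with $h<r$ cover at most $\min(N,4rS)$ rounds. By (4), they contribute at most $4\sqrt{rNS}$.

Now let $h\ge r$. Put $\alpha=\frac12-\frac1{2r}$ and $y=hS/N$, so that $K_h\le2S\min(1,1/y)$. Since $h+r\le2h$ and $V\le N$, Lemma 1 and (8) bound the contribution of length $h$ by

$$C\sqrt r\,m^{\frac1{2r}}\underbrace{K_h^{\frac12+\alpha}\sqrt h\,(N/h)^{\frac1{2r}}}_{\mathrm X_h}+C\big(\Lambda^{2r+1}\beta_r\big)^{\frac1{2r}}\underbrace{K_h^{\frac12+\alpha}\sqrt h}_{\mathrm Z_h}.$$

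Substituting $h=yN/S$ gives

$$\mathrm X_h\le2\sqrt{NS}\,\min(y^\alpha,y^{-1/2}),\qquad\mathrm Z_h\le2\sqrt N\,S^\alpha\min(y^{1/2},y^{-\alpha}).$$

The values of $y$ form a geometric progression with ratio $2$, and all are at least $S/N$. If $r\ge2$, then $\alpha\ge1/4$, and both minima sum over $h$ to at most $C$. If $r=1$, they sum to at most $\log_2(2N/S)+4$ and $\Lambda$, respectively. In either case,

$$\mathrm{Reg}\le C\sqrt{\rho_r\,r\,m^{1/r}NS}+C\sqrt{NS^{1-1/r}\big(\Lambda^{2r+3}\beta_r\big)^{1/r}}.$$

The inequality $S^{1-1/r}x^{1/r}\le S+x$ now gives (9). ∎

**Example 1 (Short segments).** Let the segments have average length $m$, and let the modes have norm $B\ge\sqrt m$. Both (2) and the bound without memory are then at least of order $N$, for every $S$. In contrast, (9) with $r=2$ gives $\mathrm{Reg}=O(Nm^{-1/4})$ once $S\ge\sqrt m\,B^4\Lambda^7$.

## 4 Conditional forecasting algorithm

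We now construct a forecaster all of whose runs are balanced. For each scale and each $r$, it uses the conditioning function with parameter $M_t=\exp(A_{t-1})$. With $\eta=1/(2\sqrt w)$, it forms

$$\theta_t=\sum_\pi\Bigg[\sum_{r=1}^\Lambda\frac{\omega_t}{D^{2r}}\,\tau_{M_t}(s_t)+e^{-2\eta^2\kappa_t}\,\eta\sinh(\eta\|s_t\|)\frac{s_t}{\|s_t\|}\Bigg],\tag{11}$$

where the last term is zero if $s_t=0$. The first term carries what has been learned from the whole past. The second is a gradient step within the current block and plays the role of fine-tuning.

> **Algorithm 1** (Conditional forecaster)
>
> **Input** the horizon $N$
>
> **Initialization** $A_0=0$ for every scale and every $r\in\{1,\dots,\Lambda\}$
>
> **For** $t=1$ to $N$
>
> 1. Receive the task and $x_t$, and retrieve $s_t,\kappa_t$ at every scale.
> 2. Form the affine function $\varphi_t(p)=\langle\theta_t,\xi_t(p)\rangle$, with $\theta_t$ as in (11).
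> 3. If $\varphi_t(1)\ge0$, predict $p_t=1$. Otherwise, if $\varphi_t(-1)\le0$, predict $p_t=-1$. Otherwise, predict the zero of $\varphi_t$ in $(-1,1)$.
> 4. Observe $\ell_t$, compute $z_t$, and update each $A_t$ by (6).

The update of $M_t$ is a matrix exponentiated gradient step [21] with a second-order correction. Predicting so that a potential cannot increase is the principle of defensive forecasting [22] and of the Burkholder method [10], where a similar matrix potential appears. The hyperbolic term comes from the martingale inequality of Pinelis [19].

**Proposition 3 (Properties of Alg. 1).** *Under Asm. 1, every run of Alg. 1 is balanced. Round $t$ can be implemented with $t$ inner products in $\mathcal H$ and $O(t^3\log^3N)$ further operations, counting a symmetric eigendecomposition as cubic.*

The first statement is proved in App. C. The second is proved in App. D, which also covers finite precision. Combining Prop. 3 with Thm. 2 gives the main result.

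**Theorem 4 (Regret bound for Alg. 1).** *Let Asm. 1 hold. Then Alg. 1 satisfies (9) and (10), simultaneously for all comparators satisfying Asm. 2 and all integers $1\le r\le\Lambda$.*

We now compare this guarantee with earlier ones. Let $B\ge1$ bound the norms of the modes.

**Proposed method vs previous efficient methods.** The choice $r=1$ recovers (2) up to logarithmic factors, with the same cubic cost per round up to logarithms and no tuning in $m$, $S$ or $B$. Each fixed $r\ge2$ lowers the cost per segment from $m$ to $O(m^{1/r})$. The price is a term $\tilde O(mB^{2r})$ that is paid only once.

**Proposed method vs exponential time.** For $m\ge2$, take $r=\max(2,\lceil\ln m\rceil)\le\Lambda$. Then (9) gives

$$\mathrm{Reg}=O\big(\sqrt{NS\log m}\big)\qquad\text{once}\qquad S\ge\Lambda^{2r+3}\beta_r.$$

The threshold is at most $(B\Lambda)^{O(\log m)}$. This is the minimax order for $m$ *known* experts on $S$ long segments [4].

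**Linear regression.** For $\ell_t(p)=(p-y_t)^2/4$ with $|y_t|\le1$, we have $g_t^2=\ell_t(p_t)$. Hence $V=\mathrm{Loss}^*+\mathrm{Reg}$, where $\mathrm{Loss}^*$ is the comparator's loss. Solving the quadratic inequality (10) gives

$$\mathrm{Reg}\le\sqrt{\mathrm{Loss}^*\,\Gamma}+2\Gamma,\qquad\Gamma=C\Lambda^5\big(m^{1/r}S+\beta_r\big).$$

This is a dimension-free guarantee for the regression problem raised in [16], for modes satisfying Asm. 2. On noiseless data, the total loss is $\tilde O(m^{1/r}S+mB^{2r})$ for every fixed $r$.

**Remark 2 (Fine-tuning).** The modes need not recur exactly. Suppose the comparator uses an arbitrary $f_I\in\mathcal H$ on segment $I$. The sum in (4) then increases by at most $\sqrt2\sum_I\|f_I-c_{j(I)}\|\,\|G_I\|$. The dyadic splitting and (7) give $\|G_I\|\le\sum_{h\le|I|}8\Lambda\sqrt h\le28\Lambda\sqrt{|I|}$, where $h$ ranges over powers of two. So (9) and (10) hold with the extra term

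$$40\Lambda\sum_I\sqrt{|I|}\,\|f_I-c_{j(I)}\|.$$

This is an adversarial counterpart of the conditional variance term of [7].

## 5 Optimality of the trade-off

We now ask whether an efficient algorithm can avoid the higher powers of $B$. Consider rational inputs in the unit ball of a Euclidean space, labels $y_t=\pm1$, and the loss $|p-y_t|/2$.

Call a pair $(a,b)\in[0,\infty)^2$ *attainable* if there are a randomized polynomial-time algorithm, a constant $c\ge1$ and a nonnegative function $F$ such that, on every such sequence,

$$\mathbb E\,\mathrm{Reg}\le c\sqrt{N\Big(m^aS\log_2^c(2N/S)+F(m)\,B^{2b}\log_2^c(2N)\Big)}.\tag{12}$$

The bound must hold for all comparators that satisfy Asm. 2 and have $S$ segments and at most $m$ modes of norm at most $B\ge1$. The algorithm may be given $N,S,m,B$, and $F$ may grow arbitrarily fast.

**Planted constraint satisfaction.** A set $P\subseteq\{\pm1\}^n$ is *$q$-wise uniform* if any $q$ coordinates of a uniform element of $P$ are independent uniform signs. A *clause* on $d$ variables consists of a uniformly random tuple $(k_1,\dots,k_n)$ of distinct indices in $\{1,\dots,d\}$, together with signs $y_1,\dots,y_n$. We consider two models.

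- In the *null model*, all signs are independent and uniform.
- In the *planted model* with noise $\varepsilon$, a uniform $\sigma\in\{\pm1\}^d$ is drawn once. Each clause is independently *noisy* with probability $\varepsilon$, and then has uniform signs. Otherwise, $y_l=\zeta_l\sigma_{k_l}$ for all $l$, with a fresh uniform $\zeta\in P$.

**Assumption 3.** Fix $q\ge2$, a $q$-wise uniform set $P$, a noise level $\varepsilon\in(0,1)$ and an exponent $0<\chi<(q+1)/2$. No randomized polynomial-time test, given $\lceil d^\chi\rceil$ clauses, identifies each of the two models with probability at least $2/3$ for all large $d$.

This is the conjecture of Feldman, Perkins and Vempala [9], in the noisy form used in [20]. It is supported by lower bounds for statistical algorithms [9] and for sum-of-squares refutation [17].

**Theorem 5 (Attainable exponents).** *If $a\lfloor b\rfloor\ge1$, then $(a,b)$ is attainable, with $F(m)=m$. Under Asm. 3, no other pair is attainable.*

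The reduction follows the approach of [6] to improper learning. Predicates from linear codes were used for sequence prediction in [20]. We need the following classical construction [1], whose proof we recall in App. E.

**Lemma 6 (Small uniform sets).** *For every integer $r\ge1$ and every power of two $n\ge2r+2$, there is a $(2r+1)$-wise uniform set $P\subseteq\{\pm1\}^n$ with $|P|\le2n^r$.*

**Proof of Thm. 5.** Let $r=\lfloor b\rfloor$.

*Case $ar\ge1$.* We have $m^{1/r}\le m^a$ and $\beta_r\le2^rmB^{2b}$. If $r\le\Lambda$, then (12) follows from Thm. 4 and App. D. Otherwise $N<2^r$, and the trivial bound $\mathrm{Reg}\le N$ gives (12) for a large enough $c$.

*Case $r=0$.* Present $N$ standard basis vectors with independent uniform labels. One mode of norm $\sqrt N$ has zero loss, while every learner has expected loss $N/2$. With $S=m=1$ and $b<1$, the right side of (12) is $o(N)$. So the pair is not attainable.

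*Case $r\ge1$ and $ar<1$.* Suppose an algorithm satisfies (12). Fix a power of two $n\ge2r+2$ so large that, with $m=2n^r$,

$$c^2m^a\log_2^c(2n)/n\le2^{-11}.$$

Take $P$ from Lemma 6, $\varepsilon=1/64$, and a rational $\chi\in(b,r+1)$.

Given $S=\lceil d^\chi\rceil$ clauses, turn each one into a segment of $n$ rounds. In its $l$-th round, the input is the standard basis vector of $\mathbb R^{n\times d}$ with index $(l,k_l)$, and the label is $y_l$. Thus $N=nS$. Run the algorithm with $B^2=nd$, and answer "planted" exactly when its total loss is at most $N/4$.

In the null model, each label is a uniform sign independent of the past and of the prediction. The total loss is $N/2-\frac12\sum_tp_ty_t$. By Azuma's inequality, the test errs with probability at most $e^{-N/8}$.

In the planted model, consider the modes $c_\zeta(l,k)=\zeta_l\sigma_k$ for $\zeta\in P$. There are at most $m$ of them, each has squared norm $nd$, and they take values $\pm1$ on all inputs. Every clause that is not noisy is fitted exactly by one mode.

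With probability $1-o(1)$, at most $S/32$ clauses are noisy. Fix such an instance. Some comparator then has loss at most $N/32$. Dividing (12) by $N$ gives

$$\frac{\mathbb E\,\mathrm{Reg}}N\le\sqrt{2^{-11}+\frac{c^2F(m)(nd)^b\log_2^c(2N)}N}\le\frac1{32}$$

for large $d$, because $N\ge d^\chi$ and $\chi>b$. The expected loss is therefore at most $N/16$. By Markov's inequality, the test answers "planted" with probability at least $3/4$.

The test is thus correct with probability at least $3/4-o(1)$ in both models. This contradicts Asm. 3 with $q=2r+1$. ∎

**Consequences for the gap.** Under Asm. 3, no polynomial-time algorithm achieves (1). The factor $m$ in (2) has the optimal exponent as long as the power of $B$ stays below $4$. The best factor drops to $m^{1/2}$ at $B^4$, to $m^{1/3}$ at $B^6$, and so on. The hard instances lie in the class of [12], and the argument still applies if the learner is told the segment boundaries.

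**Remark 3 (Exp-concave losses).** Assos, Brahmbhatt and Hazan [2] prove a different conditional separation. For two modes and exp-concave losses in dimension $d$, they rule out logarithmic-regret bounds whose cost per switch is polynomially below $\sqrt d$. Thm. 5 concerns the dependence on the number of modes in bounds of order $\sqrt N$.

## 6 Conclusion

Learning a conditioning function of recent gradients gives long-term memory for linear and kernel prediction without identifying the modes. The upper bounds are unconditional. Under Asm. 3, they give all the exponents attainable in polynomial time, which settles the dependence on the number of modes left open in [12]. We have not optimized the logarithmic factors. It would be useful to reduce the cubic cost per round, and to require bounded predictions of a mode only on its own segments.

# Appendix

App. A proves the moment bound, and App. B derives the second-order regret bound from it. App. C shows that the runs of Alg. 1 are balanced. App. D gives the implementation with kernels, and App. E constructs the sets used in Sec. 5.

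## A Proof of Lemma 1

Fix the scale, the integer $r$ and one vector $u=u_j$. Write

$$W=w+r,\qquad U=u^{\otimes r},\qquad R_t=\langle u,s_t\rangle,\qquad\delta_t=\langle u,z_t\rangle.$$

By (4), $|\delta_t|\le2|g_t|\le2$.

**Testing the spectral bound.** From (6), $\langle U,Y_tU\rangle=\omega_tD^{-2r}R_t^{2r-1}\delta_t$. By (7), $\|a_t\|\le D^r$ and $\|b_t\|\le D^{r-1}|g_t|$. Since $\omega_t\le1$,

$$\langle U,Y_t^2U\rangle=\|Y_tU\|^2\le\frac{\omega_t^2}{2D^{4r}}\Big(\|a_t\|^2\langle b_t,U\rangle^2+\|b_t\|^2\langle a_t,U\rangle^2\Big)\le\frac{\omega_t}{2D^{2r}}\Big(R_t^{2r-2}\delta_t^2+\frac{g_t^2R_t^{2r}}{D^2}\Big).$$

Define

$$H_t=2rR_t^{2r-1}\delta_t-rR_t^{2r-2}\delta_t^2-\frac{r\,g_t^2R_t^{2r}}{D^2}.$$

Multiplying $\langle U,A_NU\rangle\le\Lambda\|u\|^{2r}$ by $2rD^{2r}$ gives

$$\sum_t\omega_tH_t\le2r\Lambda D^{2r}\|u\|^{2r}.\tag{13}$$

**A one-step inequality.** Dropping the index $t$, we claim that

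$$e^{-\gamma g^2}(R+\delta)^{2r}-R^{2r}-H\le\gamma g^2(144\,rW)^r.\tag{14}$$

Taylor's theorem gives

$$(R+\delta)^{2r}-R^{2r}-2rR^{2r-1}\delta\le r(2r-1)(|R|+2)^{2r-2}\delta^2.$$

We have $e^{-\gamma g^2}\le1-\gamma g^2/2$, because $\gamma g^2\le1$. We also have $r/D^2\le\gamma/8$, because $D^2=16\Lambda^2w\ge8W$. Hence the left side of (14) is at most $g^2J$, where

$$J=8r^2(|R|+2)^{2r-2}+\frac\gamma8R^{2r}-\frac\gamma2(R+\delta)^{2r}.$$

Suppose first that $|R|\ge10\sqrt{rW}$. Since $W\ge r$, we have $2\le|R|/(5r)$. Bernoulli's inequality gives $(R+\delta)^{2r}\ge\frac35R^{2r}$. Moreover,

$$(|R|+2)^{2r-2}\le e^{2/5}R^{2r-2}\le\frac{1.5\,R^{2r}}{100\,rW}.$$

Recalling that $\gamma=r/W$, we get $J\le(0.12+0.125-0.3)\gamma R^{2r}\le0$.

Suppose now that $|R|<10\sqrt{rW}$. Then $|R|+2\le12\sqrt{rW}$. Dropping the negative term gives

$$J\le\Big(\frac1{18}+\frac18\Big)\gamma\,(144\,rW)^r.$$

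This proves (14).

**Summing over the blocks.** Let $E$ be a block and let $\kappa_E=\sum_{t\in E}g_t^2$. Both $R_t$ and $\kappa_t$ vanish in the first round of $E$, so the following sum telescopes:

$$\sum_{t\in E}\omega_t\Big[e^{-\gamma g_t^2}(R_t+\delta_t)^{2r}-R_t^{2r}\Big]=e^{-\gamma\kappa_E}\langle u,G_E\rangle^{2r}.$$

By (5), $\gamma\kappa_E\le2r$. Multiply (14) by $\omega_t\le1$, sum over all rounds and apply (13). This gives

$$\sum_E\langle u,G_E\rangle^{2r}\le e^{2r}\Big[\frac{rV}W(144\,rW)^r+2r\Lambda D^{2r}\|u\|^{2r}\Big].$$

Finally, sum over the modes, using $\sum_j\|u_j\|^{2r}=2^r\beta_r$, and take the $2r$-th root. The numerical factors of the two resulting terms are $12e\,r^{1/(2r)}$ and $4\sqrt2\,e\,(2r)^{1/(2r)}$. Both are at most $40$. ∎

## B Proof of the second-order bound (10)

**Splitting the segments.** Let a segment $I$ have first round $t'$ and last round $t''$. Put $k'=\lfloor v_{t'}\rfloor$ and $k''=\lfloor v_{t''}\rfloor$. Since $v_t$ is nondecreasing along a task, every round of that task with $k'<\lfloor v_t\rfloor<k''$ belongs to $I$.

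The number of integers strictly between $k'$ and $k''$ is at most $v_{t''}-v_{t'}\le\sum_{t\in I}g_t^2$. Split these integers into aligned dyadic intervals, at most two of each length $\nu$. The rounds of the task with $\lfloor v_t\rfloor$ in one such interval form a $(\nu,2^L)$-block or the empty set. Over all segments, this produces $K\le\min(2S,V/\nu)$ blocks of scale $(\nu,2^L)$.

The remaining rounds of $I$ have $\lfloor v_t\rfloor\in\{k',k''\}$. Intersect each of these at most two sets with the $(2^L,h)$-blocks into which $I$ was split in the proof of (9). Every nonempty intersection is a $(1,h)$-block. Over all segments, this produces at most $4S$ blocks of each scale $(1,h)$.

**Bounding each scale.** Let $\alpha=\frac12-\frac1{2r}$ and $\Gamma_r=m^{1/r}S+\beta_r$. Then

$$\sqrt S\,m^{\frac1{2r}}\le\sqrt{\Gamma_r},\qquad S^\alpha\beta_r^{\frac1{2r}}\le\sqrt{S+\beta_r}\le\sqrt{\Gamma_r}.$$

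Since $r\le\Lambda$ and $w+r\le2\Lambda w$, Lemma 1 implies

$$Q_\pi\le60\Lambda^{3/2}\sqrt w\,\Big[(mV/w)^{\frac1{2r}}+\beta_r^{\frac1{2r}}\Big].$$

At scale $(\nu,2^L)$ the width is $\nu$. In (8), use $K^{\frac12+\alpha}\le(2S)^{1/2}(V/\nu)^\alpha$ for the first term and $K^{\frac12+\alpha}\le(2S)^\alpha(V/\nu)^{1/2}$ for the second. The contribution is at most

$$C\Lambda^{3/2}\sqrt V\Big[\sqrt S\,m^{\frac1{2r}}+S^\alpha\beta_r^{\frac1{2r}}\Big]\le C\Lambda^{3/2}\sqrt{V\Gamma_r}.$$

At scale $(1,h)$ the width is $1$. Since $S^\alpha V^{\frac1{2r}}\le\sqrt{V+S}$, the contribution is at most

$$C\Lambda^{3/2}S^{\frac12+\alpha}\Big[(mV)^{\frac1{2r}}+\beta_r^{\frac1{2r}}\Big]\le C\Lambda^{3/2}\sqrt{(V+S)\Gamma_r}.$$

There are at most $2(L+1)\le\Lambda$ such contributions. Their sum gives (10). ∎

## C The runs of Alg. 1 are balanced

Consider a $\pi$-block $E$ that has begun by round $t$. Let $s$ and $\kappa$ be the sums of $z$ and $g^2$ over its rounds up to and including $t$, and put

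$$\psi_{E,t}=e^{-2\eta^2\kappa}\cosh(\eta\|s\|).$$

Before the first round of a block, this expression equals $1$. Define

$$\Psi_t=\sum_\pi\sum_E(\psi_{E,t}-1)+\sum_\pi\sum_{r=1}^\Lambda\operatorname{Tr}\big(e^{A_t}-\mathrm{Id}\big).$$

Each $A_t$ has rank at most $2t$, so the traces are finite. We have $\Psi_0=0$, and we prove by induction that $\Psi_t\le0$.

**A small potential implies balance.** Suppose that $\Psi_t\le1$. The potential is a sum of terms $y-1$ with $y>0$, one for each block and one for each nonzero eigenvalue of each $A_t$. The number of terms is at most

$$(L+1)^2N(1+2\Lambda)\le4^L\,2^L\,11^L=88^L.$$

Each $y$ is therefore at most $88^L+1\le e^\Lambda$. For the eigenvalues, this gives $A_t\preceq\Lambda\,\mathrm{Id}$. For the blocks, (5) gives $2\eta^2\kappa\le1$, and so

$$e^{\eta\|s\|}\le2e^{\Lambda+1}\le e^{2\Lambda}.$$

Hence $\|s\|\le2\Lambda/\eta=D$. It follows that (7) holds whenever $\Psi_t\le1$ for all $t$.

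**The block terms.** Write $f(s)=\cosh(\eta\|s\|)=\Phi(\|s\|^2)$, where $\Phi(y)=\sum_{k\ge0}\eta^{2k}y^k/(2k)!$. For $y\ge0$ we have $\Phi''(y)\ge0$ and $2\Phi'(y)+4y\Phi''(y)=\eta^2\Phi(y)$.

Let $\|z\|\le|g|\le1$, and recall that $\eta\le1/2$. For $\lambda\in[0,1]$, the Cauchy–Schwarz inequality and this identity give

$$\frac{d^2}{d\lambda^2}f(s+\lambda z)\le\eta^2\|z\|^2f(s+\lambda z)\le\eta^2g^2e^\eta f(s)\le2\eta^2g^2f(s).$$

Also $|\langle\nabla f(s),z\rangle|\le\eta f(s)\le f(s)/2$. Therefore

$$f(s+z)\le f(s)+\langle\nabla f(s),z\rangle+\eta^2g^2f(s)\le e^{2\eta^2g^2}\big(f(s)+\langle\nabla f(s),z\rangle\big).$$

At each scale, only the block of round $t$ changes in that round. Its term increases by at most $e^{-2\eta^2\kappa_t}\langle\nabla f(s_t),z_t\rangle$.

**The matrix terms.** The induction hypothesis gives $\|s_t\|\le D$, so $\|Y_t\|\le1/D\le1/2$. Since $e^{y-y^2}\le1+y$ for $y\ge-1/2$, we have $e^{Y_t-Y_t^2}\preceq\mathrm{Id}+Y_t$.

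Work on the finite-dimensional span of the ranges of $A_{t-1}$ and $Y_t$. The Golden–Thompson inequality states that $\operatorname{Tr}e^{X+X'}\le\operatorname{Tr}(e^Xe^{X'})$ for symmetric matrices $X,X'$. It gives

$$\operatorname{Tr}\big(e^{A_t}-e^{A_{t-1}}\big)\le\operatorname{Tr}(M_tY_t)=\frac{\omega_t}{D^{2r}}\langle\tau_{M_t}(s_t),z_t\rangle.$$

**The prediction.** Adding these increments and comparing with (11), we obtain

$$\Psi_t-\Psi_{t-1}\le\langle\theta_t,z_t\rangle=g_t\,\varphi_t(p_t).\tag{15}$$

By (3), the right side is nonpositive in each of the three cases of step 3 of Alg. 1. This completes the induction. ∎

## D Implementation of Alg. 1 with kernels

Step 3 needs only $\varphi_t(1)$ and $\varphi_t(-1)$. Fix a scale and an integer $r$. Let $\mathbf F$ be the operator whose columns are $D^{-r}a_{t'}$ and $D^{-r}b_{t'}$ for $t'<t$. These columns have norm at most $1$.

By (6), $A_{t-1}=\mathbf F\mathbf J\mathbf F^\top$, where $\mathbf J$ is block diagonal with $2\times2$ blocks. Its entries are bounded by a constant and are determined by the $\omega_{t'}$ and by $\mathbf F^\top\mathbf F$. Consequently,

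$$M_t=\mathrm{Id}+\mathbf F\Big[\sum_{k\ge1}\frac{(\mathbf J\mathbf F^\top\mathbf F)^{k-1}\mathbf J}{k!}\Big]\mathbf F^\top.\tag{16}$$

Every tensor inner product needed for $\langle\tau_{M_t}(s_t),\xi_t(\pm1)\rangle$ has the form

$$\big\langle s^{\otimes(r-1)}\otimes y,\ s'^{\otimes(r-1)}\otimes y'\big\rangle=\langle s,s'\rangle^{r-1}\langle y,y'\rangle.$$

Here $s,s',y,y'$ are known linear combinations of $(0,1)$ and of the vectors $(x_{t'},0)$ with $t'\le t$. So only the Gram matrix of the inputs is needed, and it has $t$ new entries in round $t$.

Diagonalizing $\mathbf F^\top\mathbf F$ gives an orthonormal basis of the range of $\mathbf F$. Diagonalizing $A_{t-1}$ in that basis gives $M_t$. This takes $O(t^3)$ operations for each of the $O(\log^3N)$ pairs $(\pi,r)$, and it completes the proof of Prop. 3. ∎

**Finite precision.** Suppose step 3 is applied to an affine function whose values at $\pm1$ are within $1/N$ of those of $\varphi_t$. The right side of (15) is then at most $1/N$, so the induction of App. C gives $\Psi_t\le t/N\le1$. The run is still balanced.

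In the setting of Sec. 5, $g_t\in\{0,\pm\frac12\}$ and $|\varphi_t(\pm1)|$ is bounded by a polynomial in $N$. The approximate values, and hence $p_t$, can be taken to be rationals with $O(\log N)$ bits. Every quantity in round $t$ can be recomputed from the inputs and the earlier pairs $(p_{t'},g_{t'})$, so numerical errors do not accumulate.

The matrices in (16) and the arguments of the scalar functions in (11) are bounded by polynomials in $N$. Polynomially many terms of their power series, computed with polynomially many bits, give the required accuracy. Hence Alg. 1 also runs in polynomial time in the bit model.

## E Proof of Lemma 6

Index the coordinates by the elements $x$ of the field $\mathbb F_n$, and put

$$\phi(x)=(1,x,x^3,\dots,x^{2r-1})\in\mathbb F_2\times\mathbb F_n^r.$$

Let $P$ consist of the vectors $\big((-1)^{\lambda(\phi(x))}\big)_x$, where $\lambda$ ranges over the $2n^r$ linear functionals of $\mathbb F_2\times\mathbb F_n^r$ over $\mathbb F_2$. The map from $\lambda$ to $P$ is a group homomorphism, so a uniform $\lambda$ gives a uniform element of $P$. It remains to show that any $2r+1$ of the vectors $\phi(x)$ are linearly independent over $\mathbb F_2$.

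Suppose that $\sum_{x\in Z}\phi(x)=0$ for a set $Z$ with $1\le|Z|\le2r+1$. Then $\sum_{x\in Z}x^k=0$ for $k=0$, with $0^0=1$, and for all odd $k\le2r-1$. Squaring is additive in characteristic two, so the same holds for every $0\le k\le2r$. This contradicts the fact that the Vandermonde matrix $(x^k)_{0\le k\le2r,\ x\in Z}$ has full column rank. ∎
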